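# Deep Network Approximation with an Asymptotically Minimal Number of Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well ReLU networks with a given number of neurons approximate continuous functions on $[0,1]^d$. Feed-forward networks with width $\mathcal O(N)$ and $\mathcal O(NL)$ neurons attain the uniform error $6\sqrt d\,\omega_f(N^{-3/d}L^{-2/d})$, where $\omega_f$ is the modulus of continuity. For $U$ neurons, this improves the known rate $\omega_f((U^2\ln U)^{-1/d})$ to $\omega_f(U^{-3/d})$. On Hölder classes the new rate is optimal for all $N$ and $L$, with no logarithmic gap. When skip connections are allowed, we also find the exact constant. In every $L^p$-norm, $1\le p\le\infty$, the least number of neurons giving accuracy $\varepsilon$ is $(1+o(1))(6H(\varepsilon))^{1/3}$, where $H$ is the metric entropy of the class in bits. For 1-Lipschitz functions on $[0,1]$, the optimal uniform error is $(6+o(1))U^{-3}$. The exact trade-off between neurons and nonzero parameters is obtained as well.

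## 1 Introduction

Deep ReLU feed-forward neural networks (FNNs) approximate continuous functions faster than a count of their parameters suggests. The reason is bit extraction [2]: one weight can hold many binary digits, which later layers read off. Write
$$\omega_f(r)=\sup\{|f(x)-f(y)|:\ x,y\in[0,1]^d,\ \|x-y\|_2\le r\}.$$
Yarotsky [16] obtained the rate $\omega_f(L^{-2/d})$ for narrow networks of depth $L$. Shen, Yang and Zhang [11] studied approximation in terms of the number of neurons. They proved the bound $19\sqrt d\,\omega_f(N^{-2/d}L^{-2/d})$ for width $\mathcal O(N)$ and depth $\mathcal O(L)$, and later improved the rate to $\omega_f((N^2L^2\ln N)^{-1/d})$ [12]. This rate has since been reached with bounded weights, for univariate Lipschitz functions in [9] and for all Hölder classes by Nagler [8]. Sobolev and Besov classes are treated in [13].

With $U=NL$ neurons, the best rate these results give is $\omega_f((U^2\ln U)^{-1/d})$, and we know of no better published bound. The accompanying lower bounds prescribe the width and the depth, so they leave open whether the same neurons could be arranged more efficiently. We show that they can, and we compute the asymptotically smallest error. There are three contributions.

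1. **Upper bound.** With the same order of width, neurons and parameters as in [11, 12], the quantity $N^2L^2\ln N$ can be replaced by $N^3L^2$ (Theorem 1.1).
2. **Lower bound.** The resulting rate is optimal on Hölder classes for all $N$ and $L$, even in the $L^1$-norm (Theorem 2.4).
3. **Exact constant.** With skip connections, the optimal error is determined up to a factor $1+o(1)$ (Theorem 1.2). Without them, the constant is strictly larger (Theorem 1.3).

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $f\in C([0,1]^d)$ and $N,L,m\in\mathbb N^+$ with $m\le N$. Then some ReLU FNN $\phi$ with width at most $Cd^2N$, depth at most $C(mL+d)$ and at most $Cd^2NL$ neurons satisfies*
$$\|f-\phi\|_{L^\infty([0,1]^d)}\le 6\sqrt d\,\omega_f(\Lambda^{-1/d}),\qquad \Lambda=N^2L^2\,m\log_2(2N/m).$$

The choice $m=1$ recovers the rate of [12], and $m=N$ gives $\Lambda=N^3L^2$. Taking also $L=1$ gives the rate $\omega_f(U^{-3/d})$ with $\mathcal O(U)$ neurons. The gain is paid for in depth, since some neurons are moved into a long narrow tail.

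To state the exact result, we allow skip connections. Such a network is a sequence of neurons
$$h_u=\sigma\big(\mathcal L_u(x,h_1,\dots,h_{u-1})\big),\qquad u=1,\dots,U,$$
with output $\mathcal L_{U+1}(x,h_1,\dots,h_U)$. Here $\sigma(t)=\max\{t,0\}$ and the maps $\mathcal L_u$ are affine. Let $\mathcal S(U,W)$ be the set of functions computed with at most $U$ neurons and at most $W$ nonzero coefficients, where $W=\infty$ is allowed. FNNs are a special case.

Fix $\alpha\in(0,1]$ and $p\in[1,\infty]$, and put
$$\mathcal B=\{f\in C([0,1]^d):\ |f(0)|\le1,\ |f(x)-f(y)|\le\|x-y\|_2^\alpha\},$$
$$E_p(U,W)=\sup_{f\in\mathcal B}\ \inf_{\phi\in\mathcal S(U,W)}\|f-\phi\|_{L^p([0,1]^d)}.$$
Let $H_p(\varepsilon)$ be the binary logarithm of the least number of $L^p$-balls of radius $\varepsilon$, with arbitrary centers, that cover $\mathcal B$. Finally, define
$$\mathcal C(U,W)=\int_0^U\min\{u^2/2,\,W\}\,du=\begin{cases}WU-\tfrac13(2W)^{3/2},&W\le U^2/2,\\[2pt] U^3/6,&W\ge U^2/2.\end{cases}$$

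**Theorem 1.2.** *For all $d$, $\alpha$ and $p$, the limit $\kappa=\lim_{\varepsilon\to0}\varepsilon^{d/\alpha}H_p(\varepsilon)$ exists in $(0,\infty)$, and*
$$E_p(U,W)=(1+o(1))\Big(\frac{\kappa}{\mathcal C(U,W)}\Big)^{\alpha/d}\qquad\text{as }U\to\infty\text{ and }W/U\to\infty .$$

Thus $(1+o(1))(6H_p(\varepsilon))^{1/3}$ neurons are necessary and sufficient for accuracy $\varepsilon$. For $d=\alpha=1$ and $p=\infty$ it is classical that $\kappa=1$ [5], so $E_\infty(U,\infty)\sim6U^{-3}$. For the budget $U=NL$, $W=N^2L$ of a rectangular network, $\mathcal C(U,W)\sim N^3L^2$ as $L\to\infty$.

Let $E_p^{\rm FNN}(U)$ be the corresponding error for FNNs with at most $U$ neurons.

**Theorem 1.3.** *As $U\to\infty$,*
$$(1-o(1))(27\kappa/U^3)^{\alpha/d}\le E^{\rm FNN}_p(U)\le(1+o(1))(54\kappa/U^3)^{\alpha/d},$$
*where the lower bound holds for $1\le p\le\infty$ and the upper bound for $1\le p<\infty$.*

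Several ingredients come from earlier work. Theorem 1.1 follows the scheme of [11], which combines step functions with point fitting, and uses the extraction of several bits per layer from [1, 12]. Bartlett, Harvey, Liaw and Mehrabian [1] observed that parameters near the input contribute most to the VC-dimension. They also proved the bound $\mathcal O(WU)$ for it, and showed tightness with an input dimension that grows with the network. Lemma 2.5 refines their counting. Medians of shifted approximants were used in [6], and with $\mathcal O(d)$ copies in [8, 13]. The iterated tent map is familiar from [14]. Theorem 1.2 is an analogue of Lupanov's asymptotically optimal synthesis of threshold circuits [7], and approximation of Lipschitz functions by circuits with real gates was studied by Gashkov [4].

The main new construction is Proposition 3.1. In it, a single neuron can select a weight, read a weight, or extract a bit, depending on the input. This reuse makes the counting bound attainable with its constant.

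Section 2 proves Theorems 1.1 and 1.2 from three constructive statements, which are established in Section 3. Section 4 proves Theorem 1.3, and Section 5 lists open questions.

## 2 Approximation of continuous functions

### 2.1 Notations

- An FNN is a composition $\mathcal L_L\circ\sigma\circ\cdots\circ\sigma\circ\mathcal L_0$ with affine maps $\mathcal L_i$. Width, depth and neurons refer to hidden layers. Weights are unrestricted, as in [11].
- $\|\cdot\|_p$ denotes the norm of $L^p([0,1]^d)$. Implied constants are absolute in Sections 2.2 and 3.4. Elsewhere they may depend on $d,\alpha,p$ and on parameters fixed before $U$ and $W$.
- A bounded quantity is *carried* through a layer by one neuron, after adding a constant that makes it positive.
- Networks with skip connections are joined through the identity $t=\sigma(t)-\sigma(-t)$. Joining boundedly many networks, each with at most $U$ neurons and boundedly many inputs and outputs, adds $\mathcal O(1)$ neurons and $\mathcal O(U)$ parameters.
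- $\Omega_\delta=\bigcup_{j\in\mathbb Z}(j-\delta,j)$.
- $\chi_\delta(t)=(\sigma(t+\delta)-\sigma(t))/\delta$. This equals $1$ for $t\ge0$ and $0$ for $t\le-\delta$.
- With $\overline W=\min\{W,U^2\}$, the definition of $\mathcal C$ gives
$$\overline WU/6\le\mathcal C(U,W)\le\overline WU,\qquad \mathcal C(\gamma U,\gamma^2W)=\gamma^3\,\mathcal C(U,W).\tag{2.1}$$
- We use the classical estimate [3, 5]
$$H_p(\varepsilon)\asymp\varepsilon^{-d/\alpha}\quad\text{as }\varepsilon\to0,\qquad 1\le p\le\infty.\tag{2.2}$$
Until the limit is shown to exist, $\kappa$ denotes $\liminf_{\varepsilon\to0}\varepsilon^{d/\alpha}H_p(\varepsilon)$.

### 2.2 Proof of Theorem 1.1

The next two propositions are proved in Section 3.4.

**Proposition 2.1.** *For integers $R\ge2$, $\ell\ge1$ and any $\delta\in(0,1)$, some FNN with width $2R$ and depth $\ell$ equals $\lfloor t\rfloor$ on $[0,R^\ell)\setminus\Omega_\delta$.*

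Applied to $t=j/q$ with $\delta=1/(2q)$, this network divides an integer $j$ by a fixed integer $q$ with remainder.

**Proposition 2.2.** *Let $N,L,m,\Lambda$ be as in Theorem 1.1, and let $J\le2\Lambda$ and $\varepsilon>0$. Suppose that $y_0,\dots,y_{J-1}$ satisfy $|y_j-y_{j-1}|\le\varepsilon$. Then some FNN $\psi$ with width $\mathcal O(N)$, depth $\mathcal O(mL)$ and $\mathcal O(NL)$ neurons satisfies $|\psi(j)-y_j|\le\varepsilon$ for all $j$.*

We avoid the exceptional set $\Omega_\delta$ by shifting. Given $M\in\mathbb N^+$ and $0<\delta\le1/(4d)$, divide $[0,1]^d$ into the cells
$$Q_\xi=(\xi+[0,1]^d)/M,\qquad \xi\in\{0,\dots,M-1\}^d.$$
Let $\varphi$ come from Proposition 2.1 with $R^\ell\ge M+1$, and set
$$\xi_s(x)=\big(\min\{\varphi(Mx_i+s\delta),\,M-1\}\big)_{i=1}^d,\qquad s=0,1,\dots,2d.$$
Call $s$ *good for $x$* if none of the numbers $Mx_i+s\delta$ lies in $\Omega_\delta$.

**Lemma 2.3.** *Every $x\in[0,1]^d$ has at least $d+1$ good shifts. If $s$ is good, then $\xi_s(x)$ indexes a cell at $\ell^\infty$-distance at most $2d\delta/M$ from $x$.*

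*Proof.* Two points of $\Omega_\delta$ are at distance less than $\delta$ or more than $1-\delta$, and $1-\delta>2d\delta$. Hence each coordinate rules out at most one shift. For a good shift, the cell contains the point with coordinates $\min\{x_i+s\delta/M,1\}$. ∎

If $d+1$ out of $2d+1$ numbers lie in an interval, then so does their median. Odd–even transposition sorting computes the median by an FNN of width and depth $\mathcal O(d)$.

*Proof of Theorem 1.1.* Assume that $f$ is not constant. Let $M=\lfloor\Lambda^{1/d}\rfloor\ge\Lambda^{1/d}/2$ and $\varepsilon=\omega_f(\sqrt d/M)$, and let $x_\xi$ be the center of $Q_\xi$. Number the cells by
$$\iota(\xi)=\xi_1+2\sum_{i=2}^dM^{i-1}\xi_i\in\{0,\dots,2M^d-1\}.$$
If $\xi$ and $\xi'$ differ in a coordinate other than the first, then $|\iota(\xi)-\iota(\xi')|>M$. Therefore $|\iota(\xi)-\iota(\xi')|\ge\max_i|\xi_i-\xi_i'|$ in all cases. Subadditivity of $\omega_f$ gives
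$$|f(x_\xi)-f(x_{\xi'})|\le\varepsilon\,|\iota(\xi)-\iota(\xi')|.$$
Put $y_{\iota(\xi)}=f(x_\xi)$ and fill the gaps by linear interpolation. Proposition 2.2 gives a network $\psi$ with $|\psi(\iota(\xi))-f(x_\xi)|\le\varepsilon$.

Take $\delta=1/(4d)$, and let $\phi(x)$ be the median of $\psi(\iota(\xi_s(x)))$ over $s=0,\dots,2d$. For a good shift, $\|x-x_{\xi_s(x)}\|_2\le\sqrt d/M$. Hence
$$|f(x)-\phi(x)|\le2\varepsilon\le2\lceil2\sqrt d\,\rceil\,\omega_f(\Lambda^{-1/d})\le6\sqrt d\,\omega_f(\Lambda^{-1/d}).$$
Since
$$M+1\le2\Lambda\le4N^3L^2\le(N+1)^{2L+5},\tag{2.3}$$
we may build $\varphi$ with $R=N+1$ and $\ell=2L+5$. The network consists of $d(2d+1)$ parallel copies of $\min\{\varphi,M-1\}$, then $2d+1$ parallel copies of $\psi$, then the median. This gives the stated size. ∎

### 2.3 Optimality of Theorem 1.1

An FNN with width $\mathcal O(N)$ and $\mathcal O(NL)$ neurons has $\mathcal O(N^2L)$ parameters. By (2.1), the next theorem shows that the case $m=N$ of Theorem 1.1 has the best possible order.

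**Theorem 2.4.** *There are $c_0,C_0>0$, depending only on $d$ and $\alpha$, such that the following holds for all $W\ge U\ge2$, with $\mathcal C=\mathcal C(U,W)$. Every $f\in\mathcal B$ is within uniform distance $C_0\mathcal C^{-\alpha/d}$ of an FNN in $\mathcal S(U,W)$, whereas $E_1(U,W)\ge c_0\mathcal C^{-\alpha/d}$.*

We prove the lower bound by two lemmas that preserve the leading constant. For a class $\mathcal A$ of functions, let $\Pi(\mathcal A,n)$ be the largest number of vectors $(1_{\{\phi(x_i)>t_i\}})_{i\le n}$, $\phi\in\mathcal A$, over all choices of $n$ pairs $(x_i,t_i)$.

Warren's bound [15], as stated in [1], says that $n$ polynomials $P_i$ of degree at most $D\ge1$ in $v\le n$ variables produce at most $2(2enD/v)^v$ vectors $(1_{\{P_i>0\}})_{i\le n}$. Together with the trivial bound $2^n$, it shows that for all $n\ge1$ and $v\ge0$ this number is at most
$$(11nD)^v.\tag{2.4}$$

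**Lemma 2.5.** *For $W\ge U\ge2$,*
$$\log_2\Pi(\mathcal S(U,W),n)\le\mathcal C(U,W)+\mathcal O\big(U^2+\overline W\sqrt U\ln(nU)\big).$$

*Proof.* We may assume that $U$ is an integer. There are $\mathcal O(U^2)$ coefficient positions, so the set of nonzero positions can be chosen in $2^{\mathcal O(\overline W\ln U)}$ ways. Fix this set and regard its coefficients as variables. The number $W_u$ of variables feeding the first $u$ neurons satisfies
$$W_u\le\min\{u^2/2,W\}+(d+1)U.$$

Split the neurons into $\mathcal O(\sqrt U)$ consecutive groups of size at most $\lceil\sqrt U\rceil$. Consider a group of $b$ neurons ending at neuron $u$. Fix, for each of the $n$ inputs, which neurons of the earlier groups are active.

For one input, the pre-activation of the $q$-th member of the group is one of $2^{q-1}$ polynomials, according to the states of the preceding members. Thus the states of the whole group on all inputs are determined by the signs of fewer than $n2^b$ polynomials. These have degree at most $U$ in $W_u$ variables. By (2.4), the group multiplies the number of activation patterns by at most $(11n2^bU)^{W_u}$.

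The output comparisons contribute a further factor $2^{\mathcal O(\overline W\ln(nU))}$. Taking logarithms gives
$$\log_2\Pi\le\sum_{\rm groups}bW_u+\mathcal O(\overline W\sqrt U\ln(nU)).$$
Comparison with the integral of the increasing function $\min\{u^2/2,W\}$ bounds the sum by $\mathcal C(U,W)+\lceil\sqrt U\rceil\overline W+(d+1)U^2$. ∎

**Lemma 2.6.** *For $\eta\in(0,1)$ there is $c=c(d,\alpha,\eta)$ with the following property. Let $\varepsilon\in(0,1/2)$, and let $\mathcal A$ be a class of continuous functions. Suppose that each $f\in\mathcal B$ has some $\phi_f\in\mathcal A$ with $\|f-\phi_f\|_p\le\varepsilon$. Then*
$$H_p((1+4\eta)\varepsilon)\le\log_2\Pi(\mathcal A,n)+\log_2n,\qquad n=\lceil\varepsilon^{-c}\rceil.$$

*Proof.* By (2.2), there is a uniform $\eta\varepsilon$-net $\mathcal N\subseteq\mathcal B$ with $\ln|\mathcal N|=\mathcal O(\varepsilon^{-d/\alpha})$. Let $G=\lceil\sqrt d\,(\eta\varepsilon)^{-1/\alpha}\rceil$. For $y\in[0,1]^d$, let $S_yg$ be the step function equal to $g((\xi+y)/G)$ on $(\xi+[0,1)^d)/G$. Then $\|f-S_yf\|_\infty\le\eta\varepsilon$ for $f\in\mathcal B$.

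Choose $y$ uniformly at random. For $p<\infty$ we have $\mathbb E\|S_yg\|_p^p=\|g\|_p^p$. By Markov's inequality,
$$\|S_y(f-\phi_f)\|_p\le(1+\eta)\varepsilon\tag{2.5}$$
holds with probability at least $\eta/2$. For $p=\infty$ it always holds. By a union bound, some set $Y$ of at most $1+(2/\eta)\ln|\mathcal N|$ points contains a solution of (2.5) for every $f\in\mathcal N$.

Functions in $\mathcal B$ take values in $I=[-1-\sqrt d,\,1+\sqrt d]$. Let $T\subset I$ be a grid of $\mathcal O(1/\varepsilon)$ points, containing the endpoints and having mesh at most $\eta\varepsilon$. Let $q$ clip a number to $I$ and round it up to $T$. If (2.5) holds, then
$$\|f-S_y(q\circ\phi_f)\|_p\le(1+3\eta)\varepsilon.$$
For fixed $y$, the function $S_y(q\circ\phi_f)$ is determined by $G^d|T|$ comparisons. We therefore obtain a $(1+4\eta)\varepsilon$-cover of $\mathcal B$ with at most $|Y|\,\Pi(\mathcal A,G^d|T|)$ centers. Both $|Y|$ and $G^d|T|$ are at most $\varepsilon^{-c}$ for a suitable $c$. ∎

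*Proof of Theorem 2.4.* For $m=N$, the network of Theorem 1.1 has at most $c_1NL$ neurons and $c_1N^2L$ parameters, where $c_1=c_1(d)$. If $U\ge c_1$, take
$$N=\lfloor\min\{W/U,\,U/c_1\}\rfloor,\qquad L=\lfloor U/(c_1N)\rfloor.$$
The network then lies in $\mathcal S(U,W)$, and $N^3L^2\asymp\overline WU\asymp\mathcal C$. If $U<c_1$, the zero function suffices.

For the lower bound, put $\varepsilon=(A\mathcal C)^{-\alpha/d}$ with $A$ large. If $E_1(U,W)<\varepsilon$, Lemmas 2.5 and 2.6 with $\eta=1/4$ give $H_1(2\varepsilon)=\mathcal O(\mathcal C\ln A)$. By (2.2), $H_1(2\varepsilon)\asymp A\mathcal C$. These estimates are incompatible once $A$ exceeds a constant depending only on $d$ and $\alpha$. ∎

### 2.4 Proof of Theorem 1.2

The constructive half of Theorem 1.2 is the following result, proved in Section 3.

**Theorem 2.7.** *As $U\to\infty$ and $W/U\to\infty$, we have $E_p(U,W)\le(1+o(1))(\kappa/\mathcal C(U,W))^{\alpha/d}$.*

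*Proof of Theorem 1.2.* Fix $\kappa'>0$ and put $\varepsilon=(\kappa'/\mathcal C)^{\alpha/d}$, where $\mathcal C=\mathcal C(U,W)$. Suppose that $E_p(U,W)<\varepsilon$ along a sequence with $U\to\infty$ and $W/U\to\infty$. Then $\ln(1/\varepsilon)=\mathcal O(\ln U)$ and $U^2=o(\mathcal C)$. For each fixed $\eta$, Lemmas 2.5 and 2.6 give
$$H_p((1+4\eta)\varepsilon)\le(1+o(1))\,\mathcal C=(1+o(1))\,\kappa'\varepsilon^{-d/\alpha}.\tag{2.6}$$
Letting $\eta\to0$ shows that $\kappa\le\kappa'$. Hence $E_p(U,W)\ge(1-o(1))(\kappa/\mathcal C)^{\alpha/d}$, which matches Theorem 2.7.

Now take $\kappa'>\kappa$ and $W=\infty$. By Theorem 2.7, (2.6) holds along all large integers $U$. Consecutive values of $\varepsilon$ have ratio tending to $1$, and $H_p$ is monotone. Therefore $\limsup_{\varepsilon\to0}\varepsilon^{d/\alpha}H_p(\varepsilon)\le\kappa'$, and the limit defining $\kappa$ exists. ∎

## 3 Proof of Theorem 2.7

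### 3.1 Key ideas of proving Theorem 2.7

Restrict $f\in\mathcal B$ to a small cube, subtract a suitable constant and rescale. The result again lies in $\mathcal B$, so it can be described by an index into one fixed, nearly optimal cover. The network must retrieve this index from a table. The next proposition shows that the table can contain almost as many bits as Lemma 2.5 permits.

**Proposition 3.1.** *Fix $\eta\in(0,1)$ and an integer $B\ge15/\eta$. The following holds whenever $U$ and $W/U$ are sufficiently large. If*
$$BJ\le(1-\eta)^4\,\mathcal C(U,W),$$
*then every map $\{0,\dots,J-1\}\to\{0,\dots,2^B-1\}$ is computed by a network in $\mathcal S(U,W)$ with one input.*

The uniform norm causes a second difficulty: taking $2d+1$ shifted copies of the table would lose the constant. We therefore group the cubes into large boxes and query the full table only once. This query can fail only near the boundary of a box. The cubes there are covered by a much smaller table, which we can afford to copy.

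### 3.2 Proof of Theorem 2.7

Fix $\eta\in(0,1)$. Put $\gamma=\eta/(8d+4)$ and $\mathcal C=\mathcal C(U,W)$. All size requirements below are independent of $f\in\mathcal B$.

**Step 1: Approximate $f$ by a step function.**

By the definition of $\kappa$, there are $\varepsilon_0>0$ and an arbitrarily large even integer $b$ with
$$H_p(\varepsilon_0)\le b\le(1+\eta)\kappa\,\varepsilon_0^{-d/\alpha}.$$
Fix such a pair with $b\ge15/\eta$ and $b\ge C_0^{d/\alpha}\gamma^{-3}$. Choose an integer $G$ with $(\sqrt d/G)^\alpha\le\eta\varepsilon_0$.

Take an $\varepsilon_0$-cover of $\mathcal B$ with $2^b$ centers, and average each center over the cells of side $1/G$. Averaging is a contraction in $L^p$, and it moves members of $\mathcal B$ by at most $\eta\varepsilon_0$. We obtain step functions $g_0,\dots,g_{2^b-1}$ that form a $(1+\eta)\varepsilon_0$-cover.

Let $K$ be any positive integer with $bK^d\le\mathcal C$. By Theorem 2.4 and (2.1), there is an FNN $\phi_0\in\mathcal S(\gamma U,\gamma^2W)$ with
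$$\|f-\phi_0\|_\infty\le C_0(\gamma^3\mathcal C)^{-\alpha/d}\le K^{-\alpha}.$$
For $\beta\in\{0,\dots,K-1\}^d$, the function
$$f_\beta(y)=K^\alpha\big(f((\beta+y)/K)-\phi_0(\beta/K)\big)$$
therefore belongs to $\mathcal B$. Choose $w_\beta$ with $\|f_\beta-g_{w_\beta}\|_p\le(1+\eta)\varepsilon_0$. On the cube $(\beta+[0,1)^d)/K$, define
$$F(x)=\phi_0(\beta/K)+K^{-\alpha}g_{w_\beta}(Kx-\beta).$$
Then $F$ is constant on the interior of each cell of side $1/M$, where $M=KG$, and
$$\|f-F\|_p\le(1+\eta)\varepsilon_0K^{-\alpha}\le(1+\eta)\Big(\frac{(1+\eta)\kappa}{bK^d}\Big)^{\alpha/d}.\tag{3.1}$$

**Step 2: Build two tables.**

Fix an integer $S\ge2d/\gamma^3$, and let $K$ be the largest multiple of $S$ with $bK^d\le(1-\eta)^7\mathcal C$. Group the cubes into $J=(K/S)^d$ boxes of $S^d$ cubes each. Call a cube *outer* if it touches the boundary of its box, and *inner* otherwise. The proportion of outer cubes is at most $2d/S\le\gamma^3$.

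The first table assigns to each box the word of $B_1=bS^d$ bits listing all its indices $w_\beta$. The second assigns to it the word of $B_2\le\gamma^3B_1$ bits listing the indices of its outer cubes. Number the boxes in base $K/S$. By Proposition 3.1 and (2.1), the two tables are computed by networks
$$T_1\in\mathcal S\big((1-\eta)U,(1-\eta)^2W\big),\qquad T_2\in\mathcal S(\gamma U,\gamma^2W).$$

We also need two decoders. Number the cells within a box by $\nu\in\{0,\dots,(SG)^d-1\}$, in base $SG$. For a word $u\in\{0,\dots,2^{B_1}-1\}$, define $D_1(u,\nu)$ as follows.

- If cell $\nu$ lies in an inner cube, take the index $w$ that $u$ lists for this cube, and return the value of $g_w$ on the corresponding cell.
- Otherwise return $0$.

To implement $D_1$, clip $u$ to $[0,2^{B_1}-1]$, add $2^{B_1}\nu$, and interpolate the prescribed values linearly between integers. If $\nu$ lies in an outer cube, this network returns $0$ for **every real** $u$. Define $D_2$ in the same way for the second table, with inner and outer cubes interchanged. The sizes of both decoders are independent of $U$ and $W$.

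**Step 3: Assemble the network.**

Apply Proposition 2.1, with gap $1/(2S)$, to the coordinates of $Kx/S$. Feed the resulting box number into $T_1$, and call the output $u(x)$. This is the correct word whenever $x$ is at distance at least $1/(2K)$ from the boundary of its box.

Let $\delta\le1/(4d)$. For each $s=0,\dots,2d$, compute $\xi_s(x)$ as in Lemma 2.3. Divisions with remainder give the cube index $\beta_s$, the box number $j_s$, and the position $\nu_s$ of this cell in its box. Put
$$F_s(x)=\phi_0(\beta_s/K)+K^{-\alpha}\big(D_1(u(x),\nu_s)+D_2(T_2(j_s),\nu_s)\big),$$
and let $\phi_\delta$ be the median of $F_0,\dots,F_{2d}$.

We claim that, for a good shift $s$, $F_s(x)$ is the value of $F$ on the cell $\xi_s(x)$. If this cell lies in an outer cube, the term $D_1$ vanishes and $D_2$ is correct. If it lies in an inner cube, it is at distance at least $1/K$ from the boundary of its box. By Lemma 2.3, $x$ then lies in the same box, at distance at least $1/(2K)$ from the boundary. So $u(x)$ and $D_1$ are correct, and $D_2$ vanishes. This proves the claim.

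**Step 4: Estimate the size and the error.**

The network contains one copy of $T_1$ and $2d+1$ copies each of $T_2$ and $\phi_0$. These use at most $(1-\eta/2)U$ neurons and $(1-\eta/2)W$ parameters. With $R=2$ in Proposition 2.1, everything else adds $\mathcal O(\ln U)$ neurons and $\mathcal O(U)$ parameters. Hence $\phi_\delta\in\mathcal S(U,W)$ for all $\delta$, once $U$ and $W/U$ are large.

By Step 3, $\phi_\delta(x)$ lies between values of $F$ on cells within $\ell^\infty$-distance $2d\delta/M$ of $x$. Consequently
$$\|f-\phi_\delta\|_\infty\le\|f-F\|_\infty+\omega_f(2d^{3/2}\delta/M).$$
Moreover, $|\phi_\delta|\le\|F\|_\infty$, and $\phi_\delta\to F$ in the interior of each cell as $\delta\to0$. Using dominated convergence when $p<\infty$, we obtain for every $p$
$$\inf_\delta\|f-\phi_\delta\|_p\le\|f-F\|_p.$$
Finally, $bK^d=(1-o(1))(1-\eta)^7\mathcal C$. Insert this in (3.1) and let $\eta\to0$. ∎

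### 3.3 Proof of Proposition 3.1

Put $V=\min\{U,\sqrt{2W}\}$, so that $\mathcal C(U,W)=UV^2/2-V^3/3$. Let
$$n=\lfloor(1-\eta)U/B\rfloor,\qquad k=\lfloor(1-\eta)V/B\rfloor.$$
The network has $n$ blocks, each with $B$ *working neurons* $h_{l,1},\dots,h_{l,B}$. The table is stored in the weights joining working neurons of different blocks among the first $k$.

**Step 1: Assign addresses.**

An *address* is a tuple $(i',i,t,r,r')$ with
$$1\le i<i'\le k,\qquad i'\le t\le n,\qquad 1\le r,r'\le B.$$
It refers to a word stored in the weight from $h_{i,r}$ to $h_{i',r'}$, to be read after block $t$. The number $J'$ of addresses satisfies
$$BJ'=B^3\sum_{s=0}^{k-1}s(n-s)=(1+o(1))B^3\Big(\frac{nk^2}2-\frac{k^3}3\Big)=\big((1-\eta)^3+o(1)\big)\,\mathcal C(U,W).$$
Hence $J'\ge J$ when $U$ and $W/U$ are large. Assign to $j$ the $j$-th address in lexicographic order, counting from zero, and pad the table with zeros.

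The number of addresses with first entry at most $i'$ is an explicit cubic polynomial in $i'$. Thus $i'$ is found from $j$ by bisection, and the other entries by division with remainder. This takes a Boolean circuit of size $(\ln U)^{\mathcal O(1)}$. Proposition 2.1 supplies the binary digits of $j$, and a NAND gate is $1-\sigma(v+v'-1)$. So $(\ln U)^{\mathcal O(1)}$ neurons and parameters produce seven neurons holding $i,i',t,r,r^2,r',r'^2$.

**Step 2: Encode the words.**

Let $\tau(z)=2z-4\sigma(z-\tfrac12)$ be the tent map. Its iterate $\tau^B$ maps each interval $I_w=(w2^{-B},(w+1)2^{-B})$ onto $(0,1)$. Choosing preimages backwards from $t=n$, we find numbers $a^{i',r'}_{i,r}\in(0,1)$ such that
$$\tau^{B(t-i')}\big(a_{i,r}^{i',r'}\big)\in I_{w}\quad\text{whenever $w$ is the word at address }(i',i,t,r,r').\tag{3.2}$$
Set $a^{i',r'}_{i,r}=0$ for $i'>k$.

**Step 3: Define the blocks.**

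Let $\Gamma=B^2+1$. Block $l$ first computes $|l-i|$, $|l-i'|$ and $|l-t|$ with six neurons. Six more neurons compute
$$\sigma(r^e-\Gamma|l-i|)=r^e1_{\{l=i\}},\qquad\sigma(r'^e-\Gamma|l-i'|)=r'^e1_{\{l=i'\}},\qquad e=0,1,2.$$
For each $q$, the following *control signal* is a fixed linear combination of the last six:
$$c_{l,q}=\tfrac32\,1_{\{l=i\}}\big(1-(q-r)^2\big)+\tfrac12\,1_{\{l=i'\}}\big(1-(q-r')^2\big).$$
Thus $c_{i,r}=\frac32$ and $c_{i',r'}=\frac12$. All other signals are nonpositive, and they vanish for $l>i'$.

Let $\delta\in(0,\frac12)$ and $z_0=0$. In block $l$, put $y_{l,0}=z_{l-1}$ and define, for $q=1,\dots,B$,
$$h_{l,q}=\sigma\Big(y_{l,q-1}-\tfrac12+c_{l,q}+\delta\sum_{l'<l}\sum_{q'=1}^Ba^{l,q}_{l',q'}h_{l',q'}\Big),\qquad y_{l,q}=2y_{l,q-1}-4h_{l,q}.\tag{3.3}$$
The block ends with
$$z_l=\delta^{-1}\sigma\Big(\sum_{q=1}^Bh_{l,q}-\Gamma|l-i'|\Big)+\sigma(y_{l,B}),\qquad o_l=\sigma(z_l-\Gamma|l-t|).\tag{3.4}$$
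The quantities $y_{l,q}$ and $z_l$ are linear combinations of neurons, so they need no neurons of their own. Each block has $B+15$ neurons.

**Step 4: Verify the output.**

Fix an address. As long as $z_{l-1}=0$, we have $y_{l,q}\le0$ throughout block $l$, with equality until a working neuron of that block is active. We go through the blocks in order.

- **Blocks $l<i'$.** All working neurons before $h_{i,r}$ vanish, and $h_{i,r}=1$. Every later working neuron in these blocks has pre-activation at most $-\frac12+\delta<0$. Both terms of $z_l$ vanish.
- **Block $i'$.** The same estimate shows that $h_{i',q}=0$ for $q\ne r'$, while $h_{i',r'}=\delta a$ with $a=a_{i,r}^{i',r'}$. Hence $z_{i'}=a$ exactly.
- **Blocks $l>i'$.** We claim that $z_l\to\tau^{B(l-i')}(a)$ as $\delta\to0$. Inductively, all earlier working neurons have finite limits, so the last term inside $\sigma$ in (3.3) tends to zero. The control signal is zero. Thus, in the limit, (3.3) becomes $y_{l,q}=\tau(y_{l,q-1})$ with $h_{l,q}\in[0,\frac12]$. In particular $\sum_qh_{l,q}<\Gamma$ for small $\delta$, so the first term of $z_l$ in (3.4) is exactly zero. The claim follows.

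For small $\delta$ we have $0\le z_l<\Gamma$ for all $l$, and therefore $\sum_lo_l=z_t$. There are finitely many addresses, and the intervals in (3.2) are open. So a single $\delta>0$ ensures $z_t\in I_w$ for every address, where $w$ is its word. Proposition 2.1, with a sufficiently small gap, then computes $w=\lfloor2^Bz_t\rfloor$ using $\mathcal O(B)$ neurons.

**Step 5: Count.**

The number of neurons is
$$n(B+15)+(\ln U)^{\mathcal O(1)}\le(1-\eta^2)U+o(U).$$
There are $\binom k2B^2\le(1-\eta)^2W$ storage weights. Each block has $\mathcal O(B^2)$ further parameters, so all the other parameters number $\mathcal O(U)$. The network therefore lies in $\mathcal S(U,W)$ when $U$ and $W/U$ are large. ∎

### 3.4 Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* Put $a_\ell=0$, and for $i=\ell-1,\dots,0$ let
$$a_i=a_{i+1}+R^i\sum_{r=1}^{R-1}\chi_\delta(t-a_{i+1}-rR^i).$$
If $t\in[0,R^\ell)\setminus\Omega_\delta$, induction shows that no argument of $\chi_\delta$ lies in $(-\delta,0)$, and that $a_i=R^i\lfloor t/R^i\rfloor$. Each step takes one layer with $2(R-1)$ neurons, plus two that carry $t$ and $a_{i+1}$. ∎

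*Proof of Proposition 2.2.* We use the identity
$$y\,1_{\{t\ge0\}}=\sigma\big(y+\Gamma(t+\tfrac12)\big)-\sigma\big(\Gamma(t+\tfrac12)\big),\qquad t\in\mathbb Z,\quad |y|\le\Gamma/2.\tag{3.5}$$
The integers $\lfloor y_j/\varepsilon\rfloor$ have increments in $\{-1,0,1\}$. Up to a constant, they are the difference of two sequences of the form $S_j=\theta_1+\dots+\theta_j$ with $\theta_i\in\{0,1\}$. It suffices to compute one such sequence exactly. We pad its bits with zeros.

**Step 1: Split the index.** Let $h=\lfloor\log_2(2N/m)\rfloor$ and $T=4mL$. Then $N^2L\cdot hT\ge2\Lambda$, so we can write
$$j=j_0+t,\qquad j_0=(vN+u)hT,\qquad 0\le u<N,\quad 0\le v<NL,\quad 0\le t<hT.$$
By Proposition 2.1 and (2.3), computing $(u,v,t)$ takes width $\mathcal O(N)$ and depth $\mathcal O(L)$.

**Step 2: Retrieve two numbers in wide layers.** Any array $Y_{u,v}$ can be computed with width $\mathcal O(N)$ and depth $L+1$. Indeed, every function of $u$ is an affine combination of the neurons $\sigma(u-r)$, $0\le r<N$. With $Y_{u,-1}=0$, we have
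$$Y_{u,v}=\sum_{r=0}^{NL-1}(Y_{u,r}-Y_{u,r-1})1_{\{v\ge r\}}.$$
Each summand takes two neurons by (3.5). Evaluate $N$ summands per layer, carrying $v$, the neurons $\sigma(u-r)$ and the partial sum. We use this to retrieve $S_{j_0}$ and $z_0=\sum_{q=1}^{hT}\theta_{j_0+q}2^{-q}$.

**Step 3: Add the remaining bits in narrow layers.** Stage $i=0,\dots,T-1$ receives $t$, a running sum that starts at $S_{j_0}$, and the fractional part $z_i$ of $2^{ih}z_0$.

Its first layer computes $\chi_\delta(z_i-r2^{-h})$ for $1\le r<2^h$, with $\delta=2^{-hT}$. These are exact indicators, because all arguments are multiples of $\delta$. The leading $h$ bits of $z_i$ are affine combinations of them, and $z_{i+1}$ is an affine combination of these bits and $z_i$. The second layer uses (3.5) to add
$$\sum_{q=1}^h\theta_{j_0+ih+q}\,1_{\{t\ge ih+q\}}$$
to the running sum. After $T$ stages the sum is $S_j$.

Steps 1 and 2 use $\mathcal O(L)$ layers of width $\mathcal O(N)$. Step 3 uses $\mathcal O(mL)$ layers of width $\mathcal O(2^h)=\mathcal O(N/m)$. The total is $\mathcal O(NL)$ neurons. ∎

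## 4 Networks without skip connections

In an FNN, storing many weights requires wide layers, while extracting many bits per neuron requires narrow ones. The two tasks compete for neurons, and this leads to the larger constants of Theorem 1.3.

### 4.1 The lower bound in Theorem 1.3

There are at most $2^U$ width vectors with at most $U$ neurons. Fix one. Call a layer *wide* if it has more than $\sqrt U$ neurons, and let $A$ be the total number of neurons in wide layers.

Adjacent layers have opposite parity, so at most $A^2/4$ weights join two wide layers. All other parameters number $\mathcal O(U^{3/2})$.

Repeat the proof of Lemma 2.5, taking as groups the wide layers and the maximal runs of other layers. There are at most $2\sqrt U+1$ groups. A wide layer needs at most $nU$ polynomials, since its neurons do not feed one another. Hence the class $\mathcal A$ of FNNs with at most $U$ neurons satisfies
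$$\log_2\Pi(\mathcal A,n)\le\max_{0\le A\le U}\frac{(U-A)A^2}4+\mathcal O(U^{5/2}\ln(nU))=\frac{U^3}{27}+\mathcal O(U^{5/2}\ln(nU)).$$
The argument leading to (2.6), with $U^3/27$ in place of $\mathcal C$, gives the lower bound. ∎

### 4.2 The upper bound in Theorem 1.3

Let $p<\infty$. We use Step 1 of Section 3.2 with $W=\infty$ and
$$A=\lfloor(1-\eta)U/3\rfloor,\qquad n=\lfloor A/(2b)\rfloor,\qquad K=\lfloor(A^2n)^{1/d}\rfloor.$$
Then $bK^d=(1-o(1))(1-\eta)^3U^3/54$. By (3.1), it suffices to approximate $F$ arbitrarily well by FNNs with $U$ neurons, and then to let $\eta\to0$.

Three neurons can produce four monotone pieces, as in [10]. Explicitly,
$$Z(z)=5-7\sigma(\tfrac57-z)-\tfrac{21}2\sigma(z-\tfrac17)+7\sigma(z-\tfrac37)$$
takes the values $0,1,0,1,0$ at $0,\frac17,\frac37,\frac57,1$. So the iterate $Z^{b/2}$ maps each of $2^b$ disjoint open intervals onto $(0,1)$.

By division with remainder, give each cube a distinct address $(r,r',t)$ with $0\le r,r'<A$ and $1\le t\le n$. As in (3.2), choose $a_{r,r'}\in(0,1)$ so that $z_t=Z^{bt/2}(a_{r,r'})$ lies in the interval whose number is the index $w_\beta$ of that cube. We describe the network on inputs for which the shift $0$ of Lemma 2.3 is good.

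**Step 1: Compute the address.** Compute the cell number $X\in\{0,\dots,M^d-1\}$, the address of its cube, $r'^2$, and $c=t+X/(2M^d)$. As in Section 3.3, this takes $(\ln U)^{\mathcal O(1)}$ neurons with skip connections. Carrying all earlier neurons gives an FNN whose size is still $(\ln U)^{\mathcal O(1)}$.

**Step 2: Retrieve $a_{r,r'}$.** One layer computes $\sigma(r-q)$ for $0\le q<A$. Each $a_{r,q}$ is an affine function of this layer. The next layer computes $\sigma(a_{r,q}-(q-r')^2)$ for $0\le q<A$, and the sum of these neurons is $z=a_{r,r'}$. Including carried values, this takes $2A+\mathcal O(1)$ neurons.

**Step 3: Extract the word.** For $l=1,\dots,n$, apply $Z^{b/2}$ to $z$ while carrying $c$. This takes $b/2$ layers of width four. Then add
$$\frac1{4M^d}\,\sigma\big(z+\chi_{1/2}(c-l)-\chi_{1/2}(c-l-1)-1\big)$$
to $c$, which takes at most $c_2$ neurons for an absolute constant $c_2$. The value $c$ stays in $[t,t+\frac12)$, so it changes only when $l=t$. At the end,
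$$2M^dc=2M^dt+X+z_t/2.$$

**Step 4: Evaluate $F$.** Proposition 2.1 recovers $X$, the cube index $\beta$ and $z_t$ with $\mathcal O(\ln U)$ neurons. A network of bounded size then finds $w_\beta$ and the value of $g_{w_\beta}$ on the cell. Carry this value while computing $\phi_0(\beta/K)$, at a cost of at most $2\gamma U$ neurons. Form the value of $F$ and clip it to $[-\|F\|_\infty,\|F\|_\infty]$.

As $\delta\to0$, the outputs are uniformly bounded and converge to $F$ almost everywhere, hence in $L^p$. The number of neurons is at most
$$2A+n(2b+c_2)+2\gamma U+o(U).$$
If $b$ was chosen with $b\ge c_2/\eta$, this is at most $U$ for large $U$. ∎

## 5 Conclusion and future work

Measured by the number of neurons, ReLU networks approximate Hölder functions at the optimal rate $U^{-3\alpha/d}$. With skip connections, $U$ neurons and $W\gg U$ parameters are asymptotically as accurate as the best code of length $\mathcal C(U,W)$ bits.

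Three questions remain. First, the exact constant for FNNs is unknown; for finite $p$, Theorem 1.3 confines it between $27$ and $54$. Second, our constructions use large weights of high precision, and we have not studied the effect of bounding them. Third, the gain in Theorem 1.1 uses additional depth. When both the width $N$ and the depth $L$ are prescribed, we do not improve the rate of [12], whose optimality for unrestricted weights remains open when $\ln L\gg\ln N\gg1$ [8].
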